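# Restless Bandit with $d$ Budgets and Its $\Omega(\sqrt d)$ Inapproximability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wan and Xu gave a 5-approximation for the two-state restless bandit with one weight budget, and a 6-approximation when a cardinality bound is added. We ask whether the ratio must keep growing as constraints are added. A single step gives no reason for growth, since knapsack with any fixed number $d$ of budgets has a polynomial-time approximation scheme. We show that the best ratio nevertheless grows polynomially in $d$. Unless 3SAT can be solved in time $O(2^{n^{1-c}})$ for some $c>0$, there is no $(\sqrt d-2)/4$-approximation for any fixed $d\ge 36$, even if the exponent of the running time depends on $d$. With only two budgets, every ratio below $4/3$ is NP-hard. We complement these bounds with a $(2d+2+\varepsilon)$-approximation. The reductions place the arms on separated time scales, so a policy must explore the slow arms before it can know which fast arms will be good.**

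## I. Introduction

In a restless bandit [18], the arms change state whether or not they are played. In a basic case, each arm is a two-state Markov chain that is observed only when played. This case models channel sensing, downlink scheduling and target monitoring. Guha, Munagala and Shi [11] gave a 2-approximation when one arm is played per step.

Wan and Xu [17] attached a weight to each arm and bounded the total weight played in a step. They obtained the ratio 5, and the ratio 6 when the number of played arms is bounded as well. A scheduler often has several such budgets, for example power, bandwidth and interference at protected receivers. This raises a question: *is there one constant ratio that can be achieved for every fixed number of budgets?*

There is good reason to expect one. If the states were visible, an optimal policy would solve a $d$-dimensional knapsack problem in each step, and that problem has a polynomial-time approximation scheme (PTAS) for every fixed $d$ [10]. With a single budget, hidden states still allow a constant ratio. We show that the two difficulties together do not.

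**Main Contributions:** Our main result (Theorem 11) rules out the ratio $(\sqrt d-2)/4$ for $d$ budgets. It assumes the Almost-Exponential Time Hypothesis (Almost-ETH) of [14]. In the hard instances all rewards are 1 and at most $d/2$ arms fit together, so the packing problem of a step can be solved exactly by enumeration. The hardness comes from deciding which arms to explore.

We also prove that two general budgets exclude every ratio below $4/3$ unless P = NP (Theorem 5). To our knowledge, these are the first constant-factor inapproximability results for two-state arms under a fixed number of budgets.

Finally, a sharper analysis of the method of [11], [17] gives the ratio $2d+2+\varepsilon$ (Theorem 14). Under Almost-ETH the best ratio is therefore $d^{\Theta(1)}$. We do not determine the exponent, which lies between $1/2$ and $1$.

TABLE I. Approximation Bounds

| Constraints | Ratio in [17] | Our ratio | Our lower bound |
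|---|---|---|---|
| one budget | 5 | $4+\varepsilon$ | |
| budget and cardinality | 6 | $5+\varepsilon$ | |
| two budgets | | $6+\varepsilon$ | $4/3-\varepsilon$ (P ≠ NP) |
| $d$ budgets, $d$ fixed | | $2d+2+\varepsilon$ | $(\sqrt d-2)/4$ (Almost-ETH) |

Section II gives the model and two lemmas shared by the reductions. Sections III and IV prove the lower bounds, and Section V gives the algorithm. Sections VI–VIII cover applications, earlier work and open questions.

## II. Model and Preliminaries

### A. The problem

A **$d$-budget restless bandit** has $N$ independent arms. Arm $i$ moves from bad to good with probability $\alpha_i>0$ and from good to bad with probability $\beta_i>0$, where $\alpha_i+\beta_i<1$. The chains start in their stationary distributions. Playing arm $i$ reveals its state and pays $r_i>0$ if the state is good.

Arm $i$ has weights $w_{i1},\dots,w_{id}\in[0,1]$. A set of arms is *feasible* if its total weight in each budget is at most 1. A policy plays a feasible set in every step, and may use random coins and all past observations. Its value is the lower limit of its expected average reward, and $OPT$ is the supremum of these values.

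A *$\rho$-approximation* is a polynomial-time algorithm that returns a number $ALG\ge OPT/\rho$ and a policy of value at least $ALG$. The algorithms of [11], [17] are of this kind. Our lower bounds use only the number. Section IV-D extends them to algorithms that return only a policy.

Put $\gamma_i=\alpha_i+\beta_i$ and $p_i=\alpha_i/\gamma_i$. We realize the chains as follows. In each step, arm $i$ is independently *refreshed* with probability $\gamma_i$. A refresh draws a new state, which is good with probability $p_i$. Otherwise the state is unchanged. Step 1 counts as a refresh of every arm.

### B. Layered bandits

Let $q>K\ge 2$ be integers. In a *layered bandit*, all rewards are 1, every feasible set has at most $K$ arms, and the arms are divided into colors $1,\dots,K$. Color $j$ has $N_j$ arms and two positive integer parameters $G_j,S_j$ with $G_jS_j\le N_j$. All its arms have
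$$p_j=\frac{q}{S_j},\qquad \gamma_j=\frac1{q^2G_jS_j}.$$
Let $\Delta_j=qN_j/\gamma_j$ and $\Delta_{K+1}=0$. We require
$$S_j\ge q^2(\Delta_{j+1}+1).\tag{1}$$
In particular, $\Delta_1>\dots>\Delta_K$. Condition (1) makes a good arm of color $j$ so rare that all information about color $j+1$ expires during the search for one.

The first lemma says that a policy can keep about $G_j$ good arms of color $j$ in stock.

*Lemma 1:* Suppose each color $j$ contains $G_j$ disjoint groups of $S_j$ arms. Suppose a rule names, for $j=K,\dots,1$, a group of color $j$ as a function of the arms chosen from colors above $j$. If choosing any one arm from each named group always gives a feasible set, then $OPT\ge K(1-K/q)(1-2/q)$.

*Proof:* Divide time into blocks of $q$ steps. For $j\le K$, step $j$ of each block *scans* (plays) one arm of color $j$, cycling through the grouped arms. Each such arm is scanned once every $qG_jS_j$ steps. In the other steps, follow the rule, and choose from each named group an arm whose latest scan was good, if there is one.

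Consider such a step after every grouped arm has been scanned. The group named for color $j$ is independent of the chains of color $j$. Its latest scans are all bad with probability $(1-p_j)^{S_j}\le e^{-q}\le 1/q$. The refreshes of an arm after its latest scan are independent of the choices. So the chosen arm has been refreshed since that scan with probability at most $\gamma_jqG_jS_j=1/q$. Each color thus pays at least $1-2/q$ in expectation. ■

The second lemma says that no policy can keep a much larger stock, or adapt its stock to the current states of faster colors. Fix a policy and a step $T$, and define two random sets of arms of color $j$.

- $X_j$ consists of the arms that are good at $T$ and were refreshed in $(T-\Delta_j,T]$.
- $A_j$ consists of the arms that were played and found good at some step $s\le T-\Delta_{j+1}$ and were not refreshed in $(s,T]$.

*Lemma 2:*

(a) Conditioned on $A_1,\dots,A_{j-1}$, the arms of color $j$ belong to $X_j$ independently, each with probability at most $p_j$.

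(b) With probability at least $1-3K^2/q$, the following hold for every $j$: $|A_j|\le q^4G_j$, $A_j\subseteq X_j$, and every good arm of color $j$ played at $T$ belongs to $A_j$.

*Proof:* For $i<j$ we have $\Delta_{i+1}\ge\Delta_j$. So $A_i$ is determined by the policy's coins, the chains up to step $T-\Delta_j$, and the refresh times of color $i$. Membership of an arm in $X_j$ is determined by its own refreshes and draws in $(T-\Delta_j,T]$. This proves (a).

Call a play *fresh* if it is the arm's first play since its latest refresh. A *discovery* is a fresh play that finds the arm good. Condition on the policy's coins, all refresh times, and the observations before step $s$. This determines the fresh plays at $s$, and each of them reveals a draw that has not been observed. Hence the expected number of discoveries of color $j$ at step $s$ is at most $Kp_j$.

Every arm of $A_j$ has a discovery at some step $s$ followed by no refresh in $(s,T]$. Refreshes after $s$ are independent of the events up to $s$, so
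$$E|A_j|\le\sum_{s\le T}Kp_j(1-\gamma_j)^{T-s}\le Kp_j/\gamma_j=Kq^3G_j .$$
Thus $|A_j|>q^4G_j$ has probability at most $K/q$.

The inclusion $A_j\subseteq X_j$ fails only if some arm of color $j$ has no refresh in $(T-\Delta_j,T]$. This has probability at most $N_je^{-\gamma_j\Delta_j}\le 1/q$.

A good arm played at $T$ has had a discovery since its latest refresh. If it is not in $A_j$, that discovery lies in $(T-\Delta_{j+1},T]$. By (1), such a discovery occurs with probability at most $K\Delta_{j+1}p_j\le K/q$. A union bound over $j$ gives (b). ■

## III. Hardness for Two Budgets

### A. The construction

A Label Cover instance consists of a bipartite graph $(U,V,E)$ that is regular on each side, an alphabet $\Sigma$, and a nonempty relation $C_e\subseteq\Sigma^2$ for each edge. A labeling $f:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $(f(u),f(v))\in C_e$.

*Lemma 3:* [3], [9], [16] For every $\delta>0$ there is an alphabet for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than $\delta|E|$ edges.

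Fix a large constant $q$ and put $\delta=q^{-14}$. We build a layered bandit with $K=4$. Its arms are copies of the following types.

| Color $j$ | Types | Copies per type | $G_j$ |
|---|---|---|---|
| 1 | $(e,\sigma,\tau)$ with $(\sigma,\tau)\in C_e$ | $S_1$ | $\lvert E\rvert$ |
| 2 | $(u,\sigma)\in U\times\Sigma$ | $S_2$ | $\lvert U\rvert$ |
| 3 | $(v,\tau)\in V\times\Sigma$ | $S_3$ | $\lvert V\rvert$ |
| 4 | $e\in E$ | $q^2$ | 1 |

Here $S_4=q^2|E|$, and $S_3,S_2,S_1$ are defined in turn by equality in (1). The instance has polynomial size.

Number the types of colors 2, 3 and 4 by distinct integers $\iota\in\{1,\dots,L\}$. Give them the code vectors
$$(1,0,0,\iota,0,0),\qquad(0,1,0,0,\iota,0),\qquad(0,0,1,0,0,\iota),$$
respectively. For $e=(u,v)$, the code of $(e,\sigma,\tau)$ is minus the sum of the codes of $(u,\sigma)$, $(v,\tau)$ and $e$. Let $B=4L+1$. An arm with code $(y_1,\dots,y_6)$ has the two weights
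$$\frac{1+z}4\quad\text{and}\quad\frac{1-z}4,\qquad\text{where } z=\sum_{k=1}^6y_kB^{-k}\in(-\tfrac14,\tfrac14).$$

*Lemma 4:* A feasible set has at most four arms. Four arms are feasible exactly when their types are $(e,\sigma,\tau)$, $(u,\sigma)$, $(v,\tau)$ and $e$, with $e=(u,v)$.

*Proof:* The two weights of an arm sum to $1/2$. So at most four arms fit, and four fit exactly when their values $z$ sum to zero. The sum of four codes has integer entries of absolute value less than $B$, so this happens exactly when the codes sum to zero. The first three entries then force one arm of each color, and the last three force the types to match. ■

### B. Main Theorem

*Theorem 5:* For every $\varepsilon>0$, the 2-budget restless bandit has no $(4/3-\varepsilon)$-approximation unless P = NP.

*Proof:* Suppose $f$ satisfies all edges. Let color 4 form a single group. After a copy of $e=(u,v)$ is chosen, name the groups formed by the copies of $(v,f(v))$, of $(u,f(u))$ and of $(e,f(u),f(v))$. Lemmas 1 and 4 give $OPT\ge4-24/q$.

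Now suppose no labeling satisfies more than $\delta|E|$ edges. Fix a policy and a step $T$. The *list* of $u$ is the set of $\sigma$ such that $A_2$ contains a copy of $(u,\sigma)$. Define the list of $v$ from $A_3$ in the same way. Call $e=(u,v)$ *covered* if $C_e$ contains a pair from the two lists.

Condition on $A_1,A_2,A_3$, and assume $|A_2|\le q^4|U|$ and $|A_3|\le q^4|V|$. On each side, at most a $q^{-2}$ fraction of the vertices have lists longer than $q^6$. By regularity, these vertices touch at most $2|E|/q^2$ edges. Choosing labels uniformly from the lists satisfies each remaining covered edge with probability at least $q^{-12}$. So there are at most $\delta q^{12}|E|=|E|/q^2$ of those.

At most $3|E|/q^2$ edges are therefore covered. By Lemma 2(a), $X_4$ contains a copy of one with probability at most $3|E|p_4=3/q$. On the event of Lemma 2(b), a reward of 4 requires such a copy. Hence the expected reward at every step is at most $3+51/q$. Taking $q$ large proves the theorem. ■

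## IV. Hardness for $d$ Budgets

In Section III, a policy escapes the hard problem by giving up one color. We now arrange $2m^2$ colors in $2m$ levels so that any $4m-1$ of them contain a hard pattern. The pattern consists of two colors on one level, one color on an earlier level, and one on a later level.

The earlier color forces the two middle arms to carry consistent partial assignments of a formula. The later color issues a random challenge, which the slower middle color must have anticipated. To be ready for it, a policy needs many stocked arms of that color that are all consistent with one arm of the other. We show that this is possible only if the formula is nearly satisfiable.

### A. Words of a formula

Almost-ETH [14] states that, for every $c>0$, 3SAT on $n$ variables cannot be decided in time $O(2^{n^{1-c}})$. We use the following consequence of it and of Dinur's PCP theorem [7].

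*Lemma 6:* [14, Section 2] There are constants $\eta\in(0,1)$ and $D\ge1$ with the following property. Consider 3-CNF formulas on $n$ variables in which each variable occurs in at most $D$ clauses. Call such a formula *far* if every assignment violates at least $\eta n$ clauses. Under Almost-ETH, for every $c>0$, satisfiable formulas cannot be distinguished from far ones in time $O(2^{n^{1-c}})$.

A *forbidden set* is either a pair of opposite literals or the set of negations of the literals of a clause. An *$\ell$-word* is a sequence of $\ell$ literals, with repetition allowed, that includes no forbidden set in full. Two words *agree* if no literal of one is the negation of a literal of the other.

A satisfying assignment yields $n^\ell$ words on its $n$ true literals, and any two of them agree. The next lemma is a variant of Manurangsi's counting argument [14].

*Lemma 7:* There is a constant $\kappa>0$ such that, for a far formula and $1\le\ell\le n$, every set $Y$ of at most $n$ literals supports at most $2n^\ell e^{-\kappa\ell^3/n^2}$ words of length $\ell$.

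*Proof:* Put $\delta=\eta/(5D)$ and $\kappa=\delta/64$. If $|Y|\le(1-\delta)n$, there are at most $n^\ell e^{-\delta\ell}$ sequences, which suffices. Otherwise, let $\mathcal F$ be a maximal family of disjoint forbidden subsets of $Y$.

We claim that $|\mathcal F|\ge\delta n$. If not, removing the members of $\mathcal F$ leaves more than $(1-4\delta)n$ literals that include no forbidden set. Extend them to an assignment. Every violated clause contains one of the fewer than $4\delta n$ variables added by the extension. So fewer than $4\delta Dn<\eta n$ clauses are violated, a contradiction.

Let $\theta$ be the probability that $\ell$ uniform draws from $Y$ include no member of $\mathcal F$ in full. Make instead a Poisson number of draws, with mean $\ell/2$. That number is at most $\ell$ with probability at least $1/2$, so the same event now has probability at least $\theta/2$. The literals now appear independently, each with probability at least $1-e^{-\ell/(2n)}\ge\ell/(4n)$. Hence
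$$\theta/2\le\bigl(1-(\ell/4n)^3\bigr)^{\delta n}\le e^{-\kappa\ell^3/n^2}.$$
The number of words is at most $\theta|Y|^\ell$. ■

### B. The construction

Fix $m\ge2$. Asymptotic notation refers to $n\to\infty$, with constants depending on $m$. We build a layered bandit with $K=2m^2$ and $q=n$. Color $j$ lies on level $\lceil j/m\rceil$. For $1\le k\le 2m+1$, put
$$x_k=n^{9^{k-2m-1}},\qquad \ell_k=\lceil n/x_k\rceil .$$
Thus $x_{k+1}=x_k^9$ and $x_{2m+1}=n$. We may assume that there are at least $n^{\ell_k}$ words of length $\ell_k$ for each $k$, since otherwise the formula is unsatisfiable.

**Guesses.** A *panel* for level $k$ assigns an $\ell_k$-word to each color of that level, so that these words pairwise agree. For $j=K,\dots,1$, define
$$M_j=n^6\Bigl(\max_{i>j}G_i\Bigr)^2,$$
where the empty maximum is 1. A *guess* of color $j$ consists of

- a panel for each level after the level of $j$, and
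- a number $g_c\in\{0,\dots,M_j-1\}$ for each color $c$ on those levels.

Let $G_j$ be the number of guesses. Level $k$ has at most $(2n)^{m\ell_k}$ panels. Downward induction on $j$ therefore gives, for $j$ on level $k$,
$$\log G_j+\log M_j=O(\ell_{k+1}\log n)=O\bigl(nx_k^{-9}\log n\bigr).\tag{2}$$

**Arms.** For $j=K,\dots,1$, with $k$ the level of $j$, put
$$R_j=q^2(\Delta_{j+1}+1)M_1\cdots M_K,\qquad S_j=n^{\ell_k}R_j .$$
Color $j$ has one arm for each triple consisting of an $\ell_k$-word, a *tag* in $\{0,\dots,R_j-1\}$, and a guess. Both (1) and $G_jS_j\le N_j$ hold.

An arm of color $j$ *admits* an arm of a color $c$ on a later level if two conditions hold:

- the second arm's word is the one that the first arm's panel assigns to $c$;
- the second arm's tag $y$ satisfies $\lfloor yM_j/R_c\rfloor=g_c$.

Number the (word, tag) pairs of color $c$ lexicographically by $z=1,\dots,Z_c$. The pairs admitted by an arm of color $j$ form an interval $[z^-,z^+]$ of $R_c/M_j$ numbers.

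**Weights.** Let $B=2K$. Each color $c$ has two budgets, so $d=4m^2$. Their nonzero weights are as follows.

| Arm | First budget of $c$ | Second budget of $c$ |
|---|---|---|
| color $c$, number $z$ | $1-B^{-z}$ | $1-B^{-(Z_c+1-z)}$ |
| earlier level, admitting $[z^-,z^+]$ | $B^{-z^+}/K$ | $B^{-(Z_c+1-z^-)}/K$ |

By (2) and another downward induction, $R_j$, $N_j$ and $\Delta_j$ are all $2^{O(\ell_1\log n)}$. Each weight has $O(N)$ bits. So the instance can be written in time $2^{O(\ell_1\log n)}$.

*Lemma 8:* A set is feasible exactly when it has at most one arm of each color and each of its arms admits all its arms on later levels.

*Proof:* Two arms of color $c$ overflow the first budget of $c$. Suppose there is at most one arm of each color. If color $c$ is absent, its budgets hold, since each arm uses at most $1/K$ of them.

If color $c$ is present with number $z$, it leaves $B^{-z}$ of its first budget. An earlier arm with $z\le z^+$ uses at most a $1/K$ share of this remainder. An earlier arm with $z>z^+$ uses at least twice the remainder. So the first budget holds exactly when $z\le z^+$ for all arms on earlier levels. Symmetrically, the second holds exactly when $z\ge z^-$ for all of them. ■

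### C. Bounds on the reward

*Lemma 9:* If the formula is satisfiable, then $OPT\ge2m^2-o(1)$.

*Proof:* Fix a satisfying assignment. For each guess of color $j$, form a group from the arms that have this guess and whose words use only true literals. This gives $G_j$ disjoint groups of size $S_j$.

Words chosen from these groups agree, so on each level they form a panel. Hence some guess of color $j$ admits all the arms chosen on later levels. Name its group, and apply Lemmas 1 and 8. ■

*Lemma 10:* If the formula is far, then every policy earns at most $4m-2+o(1)$ in expectation at every step. The error term does not depend on the policy or the step.

*Proof:* Fix a policy and a step $T$. Fix colors $a<b$ on a common level $k$, and a color $c$ on a later level. Let $\mathcal E_{abc}$ be the event that some arm of $A_a$ both agrees with an arm of $A_b$ (that is, their words agree) and admits an arm of $X_c$. We show that $\Pr[\mathcal E_{abc}]=o(1)$.

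Write $x=x_k$, $\ell=\ell_k$ and $t=\lceil x^4\rceil\le n$. For $j\in\{a,b\}$ and large $n$, (2) gives $n^4G_j\le e^{n/x^8}$. Let $Y$ be any set of at most $n$ literals. By Lemma 7, the sum of $p_j$ over the arms of color $j$ whose words are supported on $Y$ is at most
$$2n^\ell e^{-\kappa n/x^3}\cdot R_jG_j\cdot\frac{n}{n^\ell R_j}\;\le\;\mu:=e^{-\kappa n/(2x^3)}.\tag{3}$$

*Step 1: the stock of color $a$ is spread.* Call $A_a$ *spread* if $|A_a|\le e^{n/x^8}$ and the words of any $t$ of its arms together use more than $n$ distinct literals.

By (3) and Lemma 2(a), a fixed set of at most $n$ literals supports $t$ arms of $X_a$ with probability at most $\mu^t$. There are $4^n$ sets of literals, and
$$4^n\mu^t\le4^ne^{-\kappa nx/2}=o(1).$$
By Lemma 2(b), $A_a$ is therefore spread with probability $1-o(1)$.

*Step 2: each arm of $X_b$ agrees with few arms of $A_a$.* Condition on $A_1,\dots,A_{b-1}$, and assume that $A_a$ is spread. A word that agrees with $t$ given arms of $A_a$ avoids the negations of more than $n$ literals. It is thus supported on a fixed set of fewer than $n$ literals. By (3) and Lemma 2(a), the probability that some arm of $X_b$ agrees with $t$ arms of $A_a$ is at most
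$$|A_a|^t\mu\le\exp\Bigl(\frac{2n}{x^4}-\frac{\kappa n}{2x^3}\Bigr)=o(1).$$

Let $A^*$ be the set of arms of $A_a$ that agree with some arm of $A_b$. By Lemma 2(b), with probability $1-o(1)$,
$$|A^*|\le t|A_b|\le n^5G_b.\tag{4}$$

*Step 3: these few arms miss the challenge.* Condition on $A_1,\dots,A_{c-1}$, which determine $A^*$, and assume (4). An arm of color $a$ admits $G_cR_c/M_a$ arms of color $c$. By Lemma 2(a), each of them lies in $X_c$ with probability at most $p_c\le1/R_c$. So some arm of $A^*$ admits an arm of $X_c$ with probability at most
$$n^5G_bG_c/M_a\le1/n .$$
This proves $\Pr[\mathcal E_{abc}]=o(1)$.

There are at most $K^3$ triples. With probability $1-o(1)$, no event $\mathcal E_{abc}$ occurs and the conclusions of Lemma 2(b) hold. In that case consider the good arms played at $T$, and the first and last levels on which they lie.

Suppose a level strictly between these two holds two such arms, of colors $a<b$. By Lemma 8, an arm on the first level admits both, so their words belong to one panel and agree. The arm of color $a$ also admits a good played arm on the last level, of some color $c$. The arms of colors $a,b,c$ lie in $A_a$, $A_b$ and $X_c$, so $\mathcal E_{abc}$ occurs. This is a contradiction.

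The first and last levels thus pay at most $m$ each, and each of the at most $2m-2$ levels between them pays at most 1. The exceptional event contributes $K\cdot o(1)$. ■

### D. Main Theorem

*Theorem 11:* Assume Almost-ETH. For all fixed integers $m\ge2$ and $d\ge4m^2$, the $d$-budget restless bandit has no $m/2$-approximation. In particular, it has no $(\sqrt d-2)/4$-approximation for any fixed $d\ge36$.

*Proof:* Pad the instance with unused budgets. By Lemmas 9 and 10, an $m/2$-approximation returns $ALG\ge4m-o(1)$ for satisfiable formulas and $ALG\le4m-2+o(1)$ for far ones. The total running time is
$$2^{O(\ell_1\log n)}=2^{O(n^{1-9^{-2m}}\log n)},$$
which contradicts Lemma 6. For the last claim take $m=\lfloor\sqrt d/2\rfloor$. ■

*Algorithms that return only a policy.* The long-run average ignores any finite warm-up, which a policy could spend on exhaustive search. So a lower bound must restrict the warm-up. Suppose a policy can be computed and run in polynomial time per step. Suppose also that its expected average reaches $OPT/\rho$ at a given horizon polynomial in the input size and in the numbers $1/\alpha_i$, $1/\beta_i$.

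In both reductions these numbers are polynomial in $N$, and our upper bounds on the reward hold at every step. Simulating the policy therefore separates the two cases with high probability. So Theorems 5 and 11 also hold for such policies, assuming NP $\not\subseteq$ BPP and the randomized form of Almost-ETH, respectively.

*Weights of low precision.* The feasible sets of Lemma 8 can also be described by at most $K^2$ budgets whose weights have denominators at most $N$. One budget per color allows at most one arm of that color. For each color $j$ and each color $c$ on a later level, one budget has weights $1-z^+/Z_c$ on color $j$ and $z/Z_c$ on color $c$. A mirrored budget enforces $z\ge z^-$. The lower bound is then $\Omega(d^{1/4})$, so polynomial growth does not depend on exponentially small weights.

## V. Algorithm Design for $d$ Budgets

### A. Light and heavy arms

Let $v^i_t=p_i(1-(1-\gamma_i)^t)$ be the probability that arm $i$ is good $t$ steps after it was seen bad. For $\lambda\ge0$, put
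$$h_i(\lambda,t)=\frac{(r_i-\lambda)v^i_t-\lambda\beta_i}{v^i_t+t\beta_i},\qquad H_i(\lambda)=\max\Bigl\{0,\ \sup_{t\ge1}h_i(\lambda,t)\Bigr\}.$$

*Lemma 12:* [11, Section 2.2] If each play of arm $i$ is charged $\lambda$, no policy obtains a long-run average net reward above $H_i(\lambda)$ from that arm. The value $H_i(\lambda)$, and a nearly maximizing $t$ when the value is positive, can be computed to any given precision in polynomial time.

Call arm $i$ *light* if $\max_kw_{ik}\le1/2$, and *heavy* otherwise. Put $c_i=\min\{1,\,2\max_kw_{ik}\}$. Every feasible set satisfies
$$\sum_ic_i\le2d.\tag{5}$$

Fix one of the two classes, a number $\lambda\ge0$, and waiting times $t_i$. Write $h_i=h_i(\lambda c_i,t_i)$. An arm is *ready* if it has never been played, or if its last observation was bad and is at least $t_i$ steps old.

TABLE II. Policy for One Class

| Discard the arms with $h_i\le0$. In each step: |
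|---|
| ⋆ Replay the arms that were found good in the previous step. |
| ⋆ Light class: add ready arms until no further ready arm fits. |
| ⋆ Heavy class: if no arm is replayed, play a ready arm if there is one. |

*Lemma 13:* The policy in Table II has value at least $\min\{\lambda,\sum_ih_i\}$, where the sum is over the retained arms.

*Proof:* We use the potential of [11]. Put $g_i=(\lambda c_i+t_ih_i)/v^i_{t_i}$. The definition of $h_i$ gives $r_i-\beta_ig_i=\lambda c_i+h_i$. An arm last seen good has potential $g_i-r_i$. An arm last seen bad $y$ steps ago has potential $h_i(\min\{y,t_i\}-1)$, with $y=\infty$ if it was never played.

In one step, the expected reward plus change of potential of arm $i$ is

- $r_i-\beta_ig_i=\lambda c_i+h_i$ if it is replayed;
- at least $v^i_{t_i}g_i-h_i(t_i-1)=\lambda c_i+h_i$ if it is ready and played;
- $h_i$ if it is still waiting;
- $0$ if it is ready and left out.

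If no ready arm is left out, the total is at least $\sum_ih_i$. Otherwise a heavy arm is played, or the light arms played fill more than half of some budget. In both cases the played arms have $\sum c_i\ge1$, so the total is at least $\lambda$. The potential is bounded, so averaging over time proves the claim. ■

### B. Main Theorem

*Theorem 14:* For every $\varepsilon>0$, the $d$-budget restless bandit has a $(2d+2+\varepsilon)$-approximation. With one budget and a cardinality bound, it has a $(5+\varepsilon)$-approximation.

*Proof:* Each $H_i$ is continuous and nonincreasing. So each class $C$ has a unique $\lambda_C\ge0$ with $\lambda_C=\sum_{i\in C}H_i(\lambda_Cc_i)$. Let $\Lambda$ be the larger of the two values.

Charge $\lambda_Cc_i$ for each play of an arm $i\in C$. By Lemma 12, the average net reward of any policy is at most $2\Lambda$. By (5), the charges in a step total at most $2d\Lambda$. Hence $OPT\le(2d+2)\Lambda$.

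For a small $\xi>0$, binary search finds $\lambda\ge0$ in $[\lambda_C-\xi,\lambda_C]$. Choose the waiting times so that the retained $h_i$ sum to at least $\sum_{i\in C}H_i(\lambda c_i)-\xi\ge\lambda_C-\xi$. Lemma 13 then certifies the value $\lambda-\xi$, and the better class gives $ALG\ge\Lambda-2\xi$. Since $OPT\ge\max_ir_ip_i$, polynomially many bits of precision suffice.

For one budget and a cardinality bound $K_0$, classify the arms by their weight $w_i$ alone. Put $c_i=\max\{2w_i,1/K_0\}$ for light arms and $c_i=1$ for heavy arms. Lemma 13 still holds, since $K_0$ played arms also have $\sum c_i\ge1$. The right side of (5) becomes 3, which gives $OPT\le5\Lambda$. ■

## VI. Applications

The spectrum access, vehicle routing and downlink problems of [17] are restatements of the bandit problem, with channels or targets as arms. Theorems 5, 11 and 14 therefore apply to their versions with several resources.

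The main construction also applies to link scheduling, in which feasible sets are the independent sets of a conflict graph.

*Theorem 15:* Assume Almost-ETH, and let $K=2m^2$ for a fixed $m\ge2$. Scheduling two-state links has no $\sqrt{K/8}$-approximation, even on conflict graphs in which at most $K$ links can transmit together.

*Proof:* The conditions of Lemma 8 concern pairs of arms, so they define such a conflict graph. The proof of Theorem 11 applies unchanged, and $m/2=\sqrt{K/8}$. ■

## VII. Related Work

The closest algorithmic results are those of Guha, Munagala and Shi [11] and of Wan and Xu [17]. Section V uses the balanced multiplier and potential of the former and the two weight classes of the latter. Its saving comes from charging both classes to the same budgets. Aminian, Niazadeh and Nuti [2] obtain the constant 4 from a similar split in stationary contention resolution for one knapsack. Xu and Song [19] and Xu and Wang [20] give algorithms under wireless interference constraints. Liu and Zhao [13] analyze the Whittle index for two-state arms.

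Papadimitriou and Tsitsiklis [15] prove PSPACE-hardness for general restless bandits. Their arms have many states and transitions that depend on the action, so that result does not cover the present model.

For static packing, the inapproximability result of Chekuri and Khanna [5] lets $d$ grow with the input. Doron-Arad, Kulik and Manurangsi [8] prove an $\Omega(\sqrt d)$ bound under Gap-ETH, for running times whose exponent is independent of $d$. No static bound can extend to the setting of Theorem 11, because of the PTAS [10]. The revised version of [14] reports that ETH and Gap-ETH were refuted in 2026, and proposes Almost-ETH in their place. We use neither of the older hypotheses.

Several ingredients of our reductions are borrowed. Short partial assignments and the counting idea of Lemma 7 come from Manurangsi [14], who builds on birthday repetition [1]. Chalermsook et al. [4] subsample that construction to exclude small bicliques; in Lemma 10, the random states of the arms do the subsampling. Enforcing an equality with two opposite budgets is standard, as in [12]. Items that almost fill a budget of their own appear in [6]. The layered bandits and the arrangement of levels, guesses and tags are, to our knowledge, new.

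## VIII. Conclusion

Under Almost-ETH, no constant ratio serves every fixed number of budgets: the best ratio lies between $(\sqrt d-2)/4$ and $2d+2+\varepsilon$. Two general budgets already exclude a PTAS unless P = NP.

The exact exponent remains open. A sublinear ratio cannot be proved against the relaxation that enforces the budgets only on average. To see this, take $d$ almost always good arms of reward 1, each filling its own budget and using a tiny part of every other. The relaxation has value close to $d$, while $OPT\le1$.

## References

[1] Aaronson, S., Impagliazzo, R., and Moshkovitz, D. AM with multiple Merlins. In *CCC* (2014).

[2] Aminian, M. R., Niazadeh, R., and Nuti, P. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532 (2026).

[3] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM 45*, 3 (1998).

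[4] Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., and Trevisan, L. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *FOCS* (2017).

[5] Chekuri, C., and Khanna, S. On multidimensional packing problems. *SIAM J. Comput. 33*, 4 (2004).

[6] Chekuri, C., Quanrud, K., and Torres, M. R. $\ell_1$-sparsity approximation bounds for packing integer programs. In *IPCO* (2019).

[7] Dinur, I. The PCP theorem by gap amplification. *J. ACM 54*, 3 (2007).

[8] Doron-Arad, I., Kulik, A., and Manurangsi, P. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146 (2024).

[9] Feige, U. A threshold of ln n for approximating set cover. *J. ACM 45*, 4 (1998).

[10] Frieze, A. M., and Clarke, M. R. B. Approximation algorithms for the m-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *European J. Oper. Res. 15*, 1 (1984).

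[11] Guha, S., Munagala, K., and Shi, P. Approximation algorithms for restless bandit problems. *J. ACM 58*, 1 (2010). Section numbers follow arXiv:0711.3861.

[12] Kulik, A., and Shachnai, H. There is no EPTAS for two-dimensional knapsack. *Inform. Process. Lett. 110*, 16 (2010).

[13] Liu, K., and Zhao, Q. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inform. Theory 56*, 11 (2010).

[14] Manurangsi, P. Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph. arXiv:1611.05991, version of October 2026. Earlier version in *STOC* (2017).

[15] Papadimitriou, C. H., and Tsitsiklis, J. N. The complexity of optimal queuing network control. *Math. Oper. Res. 24*, 2 (1999).

[16] Raz, R. A parallel repetition theorem. *SIAM J. Comput. 27*, 3 (1998).

[17] Wan, P.-J., and Xu, X. Weighted restless bandit and its applications. In *ICDCS* (2015).

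[18] Whittle, P. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab. 25A* (1988).

[19] Xu, X., and Song, M. Approximation algorithms for wireless opportunistic spectrum scheduling in cognitive radio networks. In *INFOCOM* (2016).

[20] Xu, X., and Wang, L. Efficient algorithm for multi-constrained opportunistic wireless scheduling. In *MSN* (2020).
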